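\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Aff}{\mathrm{Aff}}

\begin{document}

\title{Scheduling jobs with unknown size distribution beyond the M/G/1 queue: exact emulation by a right shift}
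\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent jobs from $d$ classes whose size distributions are known only through samples. The system is arbitrary (parallel servers, precedence constraints, networks), provided that a finished job may be padded with idle time. From $2n$ samples per class we build a discrete model and an online padding rule. With probability $1-\delta$, any given policy, run through this rule, produces at all times the same schedule as on jobs drawn \emph{exactly} from the model, even for an infinite stream of jobs. The tails of the model exceed the true tails by $O(\sqrt{\log(dn/\delta)/n})$, which is the optimal order for $\delta\leq 1/(8dn)$. No regularity of the distributions or of the policy is needed.

Learning to schedule thus reduces to planning with known distributions. Given a near-optimal planner, $N$ past instances of a problem with $k$ jobs and a cost in $[0,1]$ yield an excess cost $O(\log(Nk)\sqrt{d/N})$, which is tight in the worst case up to the logarithm. In a stable preemptive M/G/$m$ queue with sizes in $(0,1]$, we obtain a policy within $O(\sqrt{\log n/n})$ of the optimal mean response time.
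\end{abstract}

\section{Introduction}

This paper studies how to schedule jobs when both their sizes and the distributions of these sizes are unknown, and only samples are available. We work under three conditions.
\begin{itemize}
\item Sizes are independent, and jobs of the same class share an arbitrary distribution.
\item The size of a job is discovered only by executing it to the end.
\item The scheduler may keep a finished job and pretend to execute it, which amounts to idling. We call this \emph{padding}.
\end{itemize}

What is known about this problem depends on the system.
\begin{itemize}
\item In the \emph{M/G/1 queue}, the Gittins policy minimizes the mean response time \cite{SH}, and it can be learned. Gast, Gaujal and Obrecht \cite{GGO} round the samples up to a grid and obtain asymptotic optimality for Lipschitz densities that are bounded below on $[0,1]$. Ramakrishna, Harlev and Scully \cite{RHS} give a finite-sample bound for the empirical Gittins policy with general distributions. Both works rest on the structure of the index.
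\item In \emph{most other systems}, the optimal policy has no usable description and can be hard to compute \cite{MPUZ}. Policies come from dynamic programming, from approximation algorithms, or from training in a simulator \cite{Mao}. Such a policy is tuned to a model of the sizes, and it may react in any way to sizes that the model does not contain.
\end{itemize}

Our starting point is the intuition behind the right shift of \cite{GGO}: overestimating sizes should be safe, because an early completion should do no harm. With several servers this is false for a given policy, as Graham's anomalies show \cite{Graham}. It becomes true if the scheduler hides early completions, by padding each job until its size has the distribution assumed in the model. But the obvious way to do so uses the quantiles of the true distribution, which is what we do not know.

We show that samples are enough to carry out this padding \emph{exactly}, for all jobs at once, however their executions are interleaved. The model only has to be shifted to the right by the width of an ordinary confidence band.

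\section{Problem description}

There are finitely or countably many jobs. Job $i$ has a known class $c(i)\in\{1,\dots,d\}$ and a size $X_i$ with distribution $F_{c(i)}$. All size distributions live on $(0,b]$, where $b$ is a known bound. If no bound is known we take $b=\infty$; a job of infinite size never completes. We write $\bar F=1-F$, and $F\preceq G$ when $\bar F\leq\bar G$. For families of distributions, these notations are read class by class. All other randomness (arrivals, routes, breakdowns) forms the \emph{environment} $\omega$.

The \emph{age} of a job is the work spent on it so far, a continuous non-decreasing function of time that starts from $0$. The scheduler is informed when the age of job $i$ reaches $X_i$. From then on it may \emph{close} the job, that is, declare it finished. A \emph{schedule} consists of the ages, the closing dates and any other decisions. The \emph{system} specifies, for each $\omega$, which schedules are allowed and what they cost.

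\begin{assumption}\label{ass:1}
The following properties hold throughout the paper.
\begin{itemize}
\item The sizes, the samples and the environment are mutually independent.
\item The cost is a non-negative measurable function of the schedule and of $\omega$. The only rule that involves the sizes is that job $i$ cannot be closed before age $X_i$.
\item Finitely many jobs are started in any bounded time interval, and some default policy can take over from any partial schedule.
\end{itemize}
\end{assumption}

This covers the classical setting of stochastic scheduling \cite{MRW}, with or without preemption, when sizes are independent, idling is allowed and the cost is non-decreasing in the completion times. There, executing a finished job means leaving its server idle, and the true cost is at most the cost computed from the closing dates. The optimal cost is the same under both conventions, because a job can always be closed at once.

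\begin{definition}[Policy, model, planner]
A \emph{policy} $\pi$ is a measurable, non-anticipating, possibly randomized rule that produces an allowed schedule for every vector of sizes. Its expected cost under the distributions $F$ is $J(\pi,F)$, and $\OPT(F):=\inf_\pi J(\pi,F)$. A \emph{model} is a family $G$ of finitely supported distributions. For $\alpha\geq1$ and $\beta\geq0$, an \emph{$(\alpha,\beta)$-planner} maps each model $G$, measurably, to a policy $\pi$ with $J(\pi,G)\leq\alpha\,\OPT(G)+\beta$.
\end{definition}

When the sizes are drawn from a model $G$, a policy learns about them only through \emph{questions} $(i,x)$: ``the age of the unfinished job $i$ has reached the atom $x$ of $G_{c(i)}$; is the job complete?'' By Assumption~\ref{ass:1} the questions form a sequence, simultaneous ones being ordered by job number. Each question is determined by $\omega$, the random seed of the policy and the earlier answers. The schedule is determined by $\omega$, the seed and all the answers.

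If the true distributions are known, any larger ones can be emulated.

\begin{lemma}\label{lem:mono}
If $F\preceq G$, then $\OPT(F)\leq\OPT(G)$.
\end{lemma}

\begin{proof}
We omit the class from the notation. With independent uniform labels $\xi_i$, the variables
\begin{equation}\label{eq:U}
U_i:=F(X_i-)+\xi_i\big(F(X_i)-F(X_i-)\big)
\end{equation}
are independent and uniform, and $X_i=F^{-1}(U_i)$ almost surely. The size $G^{-1}(U_i)$ has law $G$, is at least $X_i$, and is known as soon as $X_i$ is. Padding each job to this size runs any policy $\pi$ at cost $J(\pi,G)$.
\end{proof}

\subsection{Contribution and positioning}

Our main result, Theorem~\ref{th:main}, achieves the emulation of Lemma~\ref{lem:mono} from samples. Outside an event of probability $\delta$, a scheduler with samples and an optimal planner does as well as a fully informed scheduler whose jobs are slightly larger. The required shift does not depend on the system, the cost, the load or the horizon. We draw two consequences.
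\begin{itemize}
\item For finitely many jobs and a cost in $[0,1]$, the in-sample performance of \emph{any} policy can be reproduced out of sample, up to $\epsilon$, from $\widetilde O(d/\epsilon^2)$ past instances (Theorem~\ref{th:finite}). This order is needed even when the sizes are known to be exponential (Theorem~\ref{th:lower}). In the worst case, an arbitrary distribution therefore costs as much as one unknown rate, up to logarithms.
\item For bounded sizes, the explore-then-commit result of \cite{GGO} extends to the M/G/$m$ queue, with rate $\sqrt{\log n/n}$ and no density assumption (Theorem~\ref{th:mgm}).
\end{itemize}
Section~\ref{sec:compa} also shows that no fixed rounding of the sizes can be exact, and that our shift has the optimal order. We do not address the complexity of planning. When $b=\infty$ our model has a small atom at infinity, so long-run response time guarantees need a finite $b$. The M/G/1 result of \cite{RHS} has no such restriction.

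Outside the Gittins literature \cite{GGO,RHS,MNPZ}, the closest work is that of Guo, Huang, Tang and Zhang \cite{GHTZ}. For $k$ independent variables, they obtain $\widetilde O(k/\epsilon^2)$ samples under \emph{strong monotonicity}: the optimal policy for a model must not deteriorate when the true distributions are more favorable. Otherwise their bound grows with the support size. Online counterparts, for problems with finitely many variables to probe, include \cite{AGNZ,ZN,HG,HKS}. We need no monotonicity of the policy, because padding takes its place.

Several ingredients are borrowed. Shifting the empirical distribution in proportion to its standard deviation, and paying for the shift in statistical distance, comes from \cite{GHZ,GHTZ}. The rank of a new value among samples is uniform; this underlies conformal prediction \cite{VGS}, and Hartline and Taggart \cite{HT} use it to feed surrogate values to an allocation algorithm. Turning dependent lifetimes into independent ones by accumulating conditional hazards is the total hazard construction \cite{Norros,SS}.

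These rank methods use fresh samples for each value, or a comparison set of fully observed values. Here one finite sample must serve infinitely many jobs, and any number of them may be partly executed. To our knowledge, the emulator that handles this and its analysis over an infinite horizon (Section~\ref{sec:analysis}) are new.

\section{Ranks and right shift}

\subsection{Right-shifted distribution}

We shift probabilities instead of sizes. For $u\in[0,1]$ and $\eta\geq0$, let
\[
\Psi_\eta(u):=\sin^2\Big(\min\big(\arcsin\sqrt u+\eta,\ \pi/2\big)\Big).
\]
This function is continuous and non-decreasing, and $\Psi_\eta\circ\Psi_\theta=\Psi_{\eta+\theta}$. The identity $\sin^2(a+\eta)-\sin^2a=\sin\eta\,\sin(2a+\eta)$ gives, for $\eta\leq\pi/2$,
\begin{equation}\label{eq:psi}
\min(1,u+\sin^2\eta)\leq\Psi_\eta(u)\leq u+\eta .
\end{equation}

\begin{definition}[Shifted distribution]
The distribution $F^\eta$ on $(0,b]$ has tail $\Psi_\eta(\bar F(x))$ at every $x<b$.
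\end{definition}

Thus $F\preceq F^\eta$, $(F^\eta)^\theta=F^{\eta+\theta}$, and shifting preserves $\preceq$. If $F$ has finite support, then so has $F^\eta$, since the only possible new atom is $b$. The shift is small both in total variation $\TV$ and in terms of the Hellinger affinity $\Aff(F,G):=\int\sqrt{dF\,dG}$.

\begin{lemma}\label{lem:dist}
For every $F$ and $0<\eta\leq1$, we have $\TV(F,F^\eta)\leq\eta$ and $1-\Aff(F,F^\eta)\leq\eta^2\log(4/\eta)$.
\end{lemma}

\begin{proof}
Let $\Theta$ have density $\sin2\theta$ on $[0,\pi/2]$, so that $\sin^2\Theta$ is uniform. Put $x(\theta):=\inf\{x\in(0,b]:\bar F(x)\leq\sin^2\theta\}$ for $\theta>0$, and $x(\theta):=b$ for $\theta\leq0$. Then $x(\Theta)$ has law $F$ and $x(\Theta-\eta)$ has law $F^\eta$. It is therefore enough to compare the laws of $\Theta$ and $\Theta-\eta$.

The density of $\Theta$ has variation $2$ on the real line, which gives the first bound. With $\varphi=2\theta+\eta$, the affinity equals
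\[
\frac12\int_\eta^{\pi-\eta}\sqrt{\sin^2\varphi-\sin^2\eta}\;d\varphi
\geq\frac12\int_\eta^{\pi-\eta}\Big(\sin\varphi-\frac{\sin^2\eta}{\sin\varphi}\Big)d\varphi
=\cos\eta-\sin^2\eta\,\log\cot\frac\eta2 .
\]
This is at least $1-\eta^2/2-\eta^2\log(2/\eta)\geq1-\eta^2\log(4/\eta)$.
\end{proof}

Let $\kl(u,v)$ be the relative entropy between Bernoulli laws. By Jensen's inequality, $\kl(u,v)\geq-2\log\big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\big)$. Hence
\begin{equation}\label{eq:kl}
\kl(u,v)\geq-2\log\cos\eta\geq\eta^2\qquad\text{when }|\arcsin\sqrt u-\arcsin\sqrt v|=\eta .
\end{equation}

\begin{lemma}\label{lem:band}
Let $\widehat F$ be the empirical distribution of $n$ samples from $F$. Each of the relations $\widehat F\preceq F^\eta$ and $F\preceq\widehat F^\eta$ fails with probability at most $ne^{-n\eta^2}$.
\end{lemma}

\begin{proof}
Generate the samples from uniform variables $W_1,\dots,W_n$, so that sample $l$ exceeds $x$ exactly when $W_l<\bar F(x)$. Suppose that the first relation fails at a point where the empirical tail is $r/n$. Then $r\geq1$, $\arcsin\sqrt{r/n}>\eta$, and at least $r$ of the $W_l$ are below $v:=\sin^2(\arcsin\sqrt{r/n}-\eta)$. If the second relation fails at such a point, then $r\leq n-1$, $v:=\Psi_\eta(r/n)<1$, and at most $r$ of the $W_l$ are below $v$. In both cases, Chernoff's bound and \eqref{eq:kl} give probability at most $e^{-n\,\kl(r/n,v)}\leq e^{-n\eta^2}$. We sum over $r$.
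\end{proof}

\subsection{The rank emulator}

Fix a model $G$ and a policy $\pi$. The emulator stands between $\pi$ and the real system. It carries out the decisions of $\pi$, hides the real completions, and answers the questions of $\pi$ itself. Classes are handled separately, so we describe one class and omit it from the notation.

The emulator holds $n$ \emph{calibration samples} from $F$, sorted as $Y_1\leq\dots\leq Y_n$, and we set $Y_{n+1}:=b$. Ties among samples and jobs are broken by independent uniform labels. The \emph{rank} $R_i\in\{1,\dots,n+1\}$ of job $i$ is one plus the number of samples below $X_i$. We call the possible ranks \emph{cells}. Note that
\begin{equation}\label{eq:obs}
R_i=j\text{ implies }X_i\leq Y_j,\quad\text{and at any age }x\geq Y_j\text{ one knows whether }R_i=j .
\end{equation}

A job tests the cells in increasing order until it finds its own. Cell $j$ counts its tests $t_j$ and its successes $s_j$, both initially $0$, and we define
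\[
h_j:=\frac{1+s_j}{n+2-j+t_j}.
\]
Job $i$ has a pointer $j_i$ and a \emph{level} $p_i$, both initially $1$, and a value $V_i$, initially undefined.

\begin{definition}[Rank emulator]\label{def:emu}
To answer the question $(i,x)$, repeat the following steps as long as $V_i$ is undefined and $p_i>\bar G(x)$.
\begin{enumerate}
\item Let $j:=j_i$ and $h:=h_j$. If $Y_j>x$, declare a \emph{failure} and hand over to the default policy.
\item \emph{Test} whether $R_i=j$, and increase $t_j$ by one.
\item If $R_i=j$, increase $s_j$ by one and draw $V_i$ uniformly in $\big(p_i(1-h),\,p_i\big]$. Otherwise set $p_i:=p_i(1-h)$ and $j_i:=j+1$.
\end{enumerate}
Then answer ``complete'' if and only if $V_i$ is defined and $V_i>\bar G(x)$.
\end{definition}

By \eqref{eq:obs}, every test uses available information, and a job announced as complete is really complete. So the emulator and $\pi$ together form a policy for the real system. A job makes at most $n+1$ tests in its lifetime.

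For a first job executed alone, the level after $j$ unsuccessful tests is $1-j/(n+1)$, and $V_i$ is its randomized rank counted from the top. The ranks of different jobs are dependent, because they share the calibration samples. The counters are there to remove this dependence.

\section{Exactness and safety of the rank emulator}\label{sec:analysis}

In this section $G$ and $\pi$ are fixed. We study the \emph{ideal emulator}, which is given all the ranks and ignores failures. The real emulator coincides with it until the first failure.

Number the tests of all classes in the order in which they occur. Let $\cH_\tau$ be generated by $\omega$, the seed of $\pi$, the outcomes of the first $\tau$ tests and the values $V_i$ drawn at these tests. If the tests stop, everything is kept constant afterwards. The job and the cell of test $\tau+1$ are $\cH_\tau$-measurable. It is important that $\cH_\tau$ does not include the values of the samples or of the real sizes. We write $h_j(\tau)$ for the value of $h_j$ after $\tau$ tests.

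\begin{lemma}\label{lem:beta}
There are random variables $q_j$, one for each cell of each class, with the following properties. Given $\cH_\tau$, they are independent, $q_{n+1}=1$, and
\[
q_j\sim\mathrm{Beta}(1+s_j,\ n+1-j+t_j-s_j)\qquad(j\leq n).
\]
If test $\tau+1$ concerns cell $j$, it succeeds with conditional probability $\E(q_j\mid\cH_\tau)=h_j(\tau)$.
\end{lemma}

\begin{proof}
Apply the transformation \eqref{eq:U} to the jobs and the samples, using the tie-breaking labels. Almost surely it preserves their order, so the ranks are those of independent uniform variables. Let $U_{(1)}<\dots<U_{(n)}$ be the transformed samples, let $U_{(0)}:=0$ and $U_{(n+1)}:=1$, and put
\[
q_j:=\frac{U_{(j)}-U_{(j-1)}}{1-U_{(j-1)}}.
\]
Given $U_{(1)},\dots,U_{(j-1)}$, the other $n+1-j$ samples are independent and uniform above $U_{(j-1)}$. So the $q_j$ are independent, with $q_j\sim\mathrm{Beta}(1,n+1-j)$ for $j\leq n$.

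Given $q$, the ranks are independent and $\pr(R_i=j\mid R_i\geq j,\,q)=q_j$. The earlier tests of a job that reaches cell $j$ reveal only that $R_i\geq j$. Hence, given $q$ and $\cH_\tau$, the next test succeeds with probability $q_j$. The choice of the next test and the law of $V_i$ depend only on the history. The likelihood of a history is therefore proportional to $\prod q_j^{s_j}(1-q_j)^{t_j-s_j}$, and Bayes' rule concludes.
\end{proof}

\begin{lemma}[Exactness]\label{lem:exact}
For every $F$, the schedule produced with the ideal emulator has, jointly with $\omega$, the law of the schedule of $\pi$ on independent sizes drawn from $G$.
\end{lemma}

\begin{proof}
Consider a reference procedure with the same counters, pointers and levels, in which independent uniform variables $V_i^*$ are drawn in advance. A test of job $i$ is declared successful when $V_i^*>p_i(1-h)$, and then $V_i:=V_i^*$.

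By induction on the number of tests, given the history, the variables $V_i^*$ that are still unrevealed are independent and uniform on $(0,p_i]$. So each test succeeds with conditional probability $h$, and after a success $V_i$ is uniform on $(p_i(1-h),p_i]$. By Lemma~\ref{lem:beta}, the ideal emulator has the same transition probabilities. The two infinite histories, and hence the two sequences of answers, have the same law.

In the reference procedure, the answer to $(i,x)$ is ``complete'' exactly when $V_i^*>\bar G(x)$. Indeed, if $V_i$ is still undefined when the loop ends, then $V_i^*\leq p_i\leq\bar G(x)$. These are the true answers for the sizes $X_i^*:=\min\{x:\bar G(x)<V_i^*\}$, which are independent with law $G$.
\end{proof}

It remains to show that failures are unlikely, that is, that levels decrease fast enough. The difficulty is that a job reads $h_1,h_2,\dots$ at different times, and the policy chooses these times after seeing the other jobs. The next lemma shows that this freedom does not weaken the Chernoff bound. In the next three lemmas we fix a class, write $\nu:=n+1$, and assume that
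\begin{equation}\label{eq:cond}
0<\eta\leq\pi/2\qquad\text{and}\qquad\nu\sin^2\eta\geq1 .
\end{equation}

\begin{lemma}\label{lem:stopped}
Let $1\leq j\leq n$ and let $\tau_1,\dots,\tau_j$ be stopping times of $(\cH_\tau)$. Put $Q:=\prod_{l\leq j}(1-h_l(\tau_l))$ if they are all finite, and $Q:=0$ otherwise. Then
\[
\pr\big(Q>\Psi_\eta(1-j/\nu)\big)\leq e^{-\nu\eta^2}.
\]
\end{lemma}

\begin{proof}
Let $r:=\nu-j$, $u:=r/\nu$ and $v:=\Psi_\eta(u)$. We may assume $v<1$. Set $\kappa:=\nu(v-u)/(1-v)$. By \eqref{eq:psi} and \eqref{eq:cond}, $\kappa\geq1$.

Consider the bounded martingales $\mu_l(\tau):=\E\big((1-q_l)^\kappa\mid\cH_\tau\big)$. By Lemma~\ref{lem:beta}, $\mu_l$ depends only on the counters of cell $l$. So at each test at most one of these martingales moves, and which one is known beforehand. It follows that $\prod_{l\leq j}\mu_l(\min(\tau,\tau_l))$ is a martingale. Jensen's inequality gives $\mu_l(\tau)\geq(1-h_l(\tau))^\kappa$. By Fatou's lemma,
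\[
\E(Q^\kappa)\leq\prod_{l\leq j}\mu_l(0)=\prod_{z=r}^{\nu-1}\frac{z}{z+\kappa}
\leq\exp\Big(-\int_r^\nu\log\big(1+\kappa/z\big)\,dz\Big).
\]
Our choice of $\kappa$ gives $\nu+\kappa=\nu\frac{1-u}{1-v}$ and $r+\kappa=v(\nu+\kappa)$. The integral is therefore
\[
\nu\log\frac{\nu+\kappa}{\nu}-r\log\frac{r+\kappa}{r}-\kappa\log v=\nu\,\kl(u,v)-\kappa\log v .
\]
Markov's inequality and \eqref{eq:kl} give $\pr(Q>v)\leq e^{-\nu\,\kl(u,v)}\leq e^{-\nu\eta^2}$.
\end{proof}

This controls one job, but a union bound over infinitely many jobs is not available. We use instead that a cell which has been tested often hardly moves any more, and that only finitely many jobs can reach a cell before that.

\begin{lemma}\label{lem:levels}
With probability at least $1-3n\nu e^{-\nu\eta^2/3}$, all jobs of the class satisfy at all times
\[
p_i\leq\Psi_{2\eta}\big(1-(j_i-1)/\nu\big).
\]
\end{lemma}

\begin{proof}
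Let $K:=\lceil e^{2\nu\eta^2/3}\rceil$. For $l\leq n$, let $\sigma_l$ be the first $\tau$ at which $t_l=K$. Put $D_l:=\sup_{\tau\geq\sigma_l}|h_l(\tau)-h_l(\sigma_l)|$, with $D_l:=0$ if $\sigma_l=\infty$. At time $\sigma_l$, the conditional law of $q_l$ is a Beta law with variance at most $1/(4K)$. Doob's $L^2$ inequality for the martingale $h_l$ gives $\E(D_l^2)\leq1/K$, so that
\begin{equation}\label{eq:drift}
\pr\Big(\sum_{l\leq n}D_l>1/\nu\Big)\leq n\nu K^{-1/2}.
\end{equation}

For each $j\leq n$ we apply Lemma~\ref{lem:stopped} to $jK+1\leq\nu K$ families of stopping times. The first family is $\tau_l=\sigma_l$ for all $l\leq j$. The others are indexed by $a\in\{1,\dots,j\}$ and $y\in\{1,\dots,K\}$. Tag the job that makes the $y$-th test of cell $a$. For $l<a$, take $\tau_l=\sigma_l$. For $a\leq l\leq j$, let $\tau_l$ be the number of tests made just before the tagged job tests cell $l$, or $\infty$ if this never happens. These are stopping times, because the next test is always known in advance and the tagged job is identified at time $\tau_a$.

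Except with probability
\[
n\nu K^{-1/2}+n\nu Ke^{-\nu\eta^2}\leq3n\nu e^{-\nu\eta^2/3},
\]
the event in \eqref{eq:drift} does not occur and all these products satisfy $Q\leq\Psi_\eta(1-j/\nu)$.

Now take a job with $j:=j_i-1\geq1$; the case $j=0$ is trivial. Let $a\leq j$ be the first cell in which its test was among the first $K$, say the $y$-th. Let $Q$ be the product of the family $(a,y)$, or of the first family if there is no such cell, in which case we put $a:=j+1$. For $l\geq a$, the factors of $p_i$ and $Q$ agree. For $l<a$, the job read $h_l$ at time $\sigma_l$ or later, so the factors differ by at most $D_l$. All factors lie in $[0,1]$, so $p_i\leq Q+\sum_lD_l$. By \eqref{eq:psi} and \eqref{eq:cond},
\[
p_i\leq\min\big(1,\Psi_\eta(1-j/\nu)+1/\nu\big)\leq\Psi_{2\eta}(1-j/\nu).\qedhere
\]
\end{proof}

\begin{lemma}[Safety]\label{lem:safe}
If $F^{4\eta}\preceq G$ for the class, then the probability that the ideal emulator ever meets the failure condition on a job of this class is at most $7n^2e^{-n\eta^2/3}$.
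\end{lemma}

\begin{proof}
Assume that the conclusion of Lemma~\ref{lem:levels} holds and that the empirical distribution of the calibration samples is $\preceq F^\eta$. By Lemma~\ref{lem:band}, this excludes a probability of at most $(3n\nu+n)e^{-n\eta^2/3}\leq7n^2e^{-n\eta^2/3}$.

Suppose that a failure occurs on the question $(i,x)$ at cell $j$. Then $p_i>\bar G(x)$ and $x<Y_j\leq b$. The fraction $u$ of calibration samples above $x$ is at least $(n+1-j)/n$. Hence $1-(j-1)/\nu\leq\min(1,u+1/\nu)\leq\Psi_\eta(u)$, and
\[
p_i\leq\Psi_{3\eta}(u)\leq\Psi_{4\eta}(\bar F(x))\leq\bar G(x),
\]
which is a contradiction.
\end{proof}

\section{The emulated empirical policy}

\subsection{Performance of the emulated policy}

Suppose that we have $2n_c$ samples of each class $c$. For $\delta\in(0,1)$, let
\begin{equation}\label{eq:eta}
\eta_c:=\sqrt{\frac{3\log(9dn_c^2/\delta)}{n_c}} .
\end{equation}
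Let $\widehat F_c$ be the empirical distribution of the first half of the samples of class $c$. The \emph{shifted empirical model} is $G_c:=\widehat F_c^{\,5\eta_c}$. Let $\pi$ be any policy chosen from the first half. The \emph{emulated policy} runs $\pi$ through the rank emulator for $G$, with the second half as calibration samples.

\begin{theorem}[Exact emulation]\label{th:main}
Under Assumption~\ref{ass:1}, and for arbitrary distributions $F_1,\dots,F_d$, there are a random schedule $S^\circ$ and an event $\cE$ with $\pr(\cE)\geq1-\delta$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item Given the first half of the samples, $S^\circ$ has, jointly with $\omega$, exactly the law of the schedule of $\pi$ on independent sizes drawn from $G$.
\item On $\cE$, the schedule of the emulated policy equals $S^\circ$ at all times, and $F\preceq G\preceq F^{6\eta}$.
\end{enumerate}
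In particular, if $\pi$ is the output of an $(\alpha,\beta)$-planner on $G$, the cost of the emulated policy satisfies
\begin{equation}\label{eq:main}
\E(\cost\cdot\one_{\cE})\leq\alpha\,\OPT(F^{6\eta})+\beta .
\end{equation}
\end{theorem}

\begin{proof}
Let $S^\circ$ be the schedule produced with the ideal emulator. Given the first half, $G$ and $\pi$ are fixed, so (i) is Lemma~\ref{lem:exact}.

The definition \eqref{eq:eta} means that $n_c^2e^{-n_c\eta_c^2/3}=\delta/(9d)$. Let $\cE_1$ be the event that $F\preceq\widehat F^\eta$ and $\widehat F\preceq F^\eta$ in all classes. By Lemma~\ref{lem:band}, $\pr(\cE_1)\geq1-2\delta/9$. On $\cE_1$ we have $F^{4\eta}\preceq G\preceq F^{6\eta}$.

If $\eta_c>\pi/2$, then $G_c$ is the point mass at $b$ and class $c$ cannot fail. Otherwise \eqref{eq:cond} holds, because $\sin\eta_c\geq2\eta_c/\pi$ and $n_c\eta_c^2\geq3\log9$. By Lemma~\ref{lem:safe}, given any first half in $\cE_1$, a failure has probability at most $7\delta/9$. Let $\cE$ be the event that $\cE_1$ holds and no failure occurs. This proves (ii).

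Finally, $\E(\cost\cdot\one_{\cE})\leq\E(J(\pi,G)\one_{\cE_1})$, and $\OPT(G)\leq\OPT(F^{6\eta})$ on $\cE_1$ by Lemma~\ref{lem:mono}.
\end{proof}

The law in (i) is averaged over the calibration samples, which $\pi$ never sees. Any almost sure property of $\pi$ in the model holds for the real schedule almost surely on $\cE$. This includes stability, long-run averages and the long-run distribution of response times.

By \eqref{eq:psi}, the tails of $F^{6\eta}$ exceed the true ones by at most $6\eta$. If, as in \cite{GGO}, $b=1$ and $F$ has a density of at least $\ell$ on $[0,1]$, then $F^{6\eta}$ is dominated by the law of $\min(X+6\eta/\ell,1)$. The bound \eqref{eq:main} then says that not knowing $F$ costs no more than an overhead of $6\eta/\ell$ on each job.

\subsection{Finitely many jobs}

Suppose that there are $k$ jobs, of which $k_c\geq1$ have class $c$, and that we have seen the sizes in $N$ past instances, with $N$ even. Thus $n_c=Nk_c/2$. We take $\delta=1/N$. In this case $\pi$ can be designed for the plain empirical distributions $\widehat F$, and it may overfit them in any way.

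\begin{theorem}\label{th:finite}
Suppose that Assumption~\ref{ass:1} holds and that the cost lies in $[0,1]$. Let $\epsilon_N:=23\log(2Nk)\sqrt{d/N}$. For arbitrary $F$, and any policy $\pi$ chosen from the first half of the samples, the emulated policy satisfies
\[
\E(\cost)\leq\E\big(J(\pi,\widehat F)\big)+\epsilon_N .
\]
If $\pi$ is the output of an $(\alpha,\beta)$-planner on $\widehat F$, then
\[
\E(\cost)\leq\alpha\,\OPT(F)+\beta+(1+\alpha)\epsilon_N .
\]
\end{theorem}

\begin{proof}
Let $\Lambda:=\log(2Nk)\geq1$. Since $9dn_c^2N\leq(2Nk)^3$, we have $4/n_c\leq\eta_c^2\leq9\Lambda/n_c$. The lower bound gives $\log(4/\eta_c)\leq\Lambda/2$. If $5\eta_c>1$ for some $c$, then $450\Lambda>N$, so $\epsilon_N>1$ and there is nothing to prove.

Otherwise, let $H$ be any family of distributions, and let $\theta=\eta$ or $\theta=5\eta$. Affinities multiply over independent coordinates, and $\TV^2\leq1-\Aff^2\leq2(1-\Aff)$. By Lemma~\ref{lem:dist}, every policy $\pi'$ satisfies
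\begin{equation}\label{eq:tv}
|J(\pi',H^\theta)-J(\pi',H)|\leq\Big(2\sum_ck_c\theta_c^2\log\frac4{\theta_c}\Big)^{1/2}\leq\Lambda\sqrt{450\,d/N}=:\epsilon' .
\end{equation}
Note that $\epsilon'+\delta\leq\epsilon_N$. Theorem~\ref{th:main} gives $\E(\cost)\leq\E(J(\pi,G))+\delta$, and \eqref{eq:tv} with $H=\widehat F$ gives the first claim.

On $\cE_1$, Lemma~\ref{lem:mono} and \eqref{eq:tv} with $H=F$ give $\OPT(\widehat F)\leq\OPT(F^\eta)\leq\OPT(F)+\epsilon'$. Hence $\E(J(\pi,\widehat F))\leq\alpha(\OPT(F)+\epsilon')+\beta+\delta$, which gives the second claim.
\end{proof}

\subsection{The M/G/$m$ queue}

The emulator never changes the model or the policy, but it keeps updating its counters. We now give a version that is committed in the sense of \cite{GGO}: it carries nothing but the initial samples from one busy period to the next.

Jobs of a single class arrive according to a Poisson process of known rate $\lambda$, and $b=1$. Each job is served at a rate in $[0,1]$, the total rate is at most $m$, and preemption is free. The \emph{load} of a distribution is $\lambda/m$ times its mean. The cost is the long-run mean response time $T:=\limsup_k\frac1k\sum_{i\leq k}T_i$, where $T_i$ is the time from the arrival of job $i$ to its closing.

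Call a policy \emph{greedy} if it never pads and its total rate is always the minimum of $m$ and the number of jobs present. Call it \emph{simple} if, in addition, it starts afresh in each busy period. For a busy period, let $L$ be its length, $M\geq1$ its number of jobs, and $Z\leq LM$ the sum of their response times.

\begin{lemma}\label{lem:mgm}
Fix $\rho'<1$. For distributions on $(0,1]$ with load at most $\rho'$, the following holds with constants $C$ that depend only on $(m,\lambda,\rho')$.
\begin{enumerate}[label=(\alph*)]
\item Under a greedy policy, starting with $w$ jobs, the time until the queue empties and the number of arrivals during that time have fourth moments at most $C(1+w)^4$.
\item $\OPT(F)$ is the infimum of $\E(Z)/\E(M)$ over simple policies.
\item $|\OPT(F)-\OPT(F')|\leq C\,\TV(F,F')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The initial workload is at most $w$. While it exceeds $m$, at least $m$ jobs are present, so it decreases at rate $m$, whereas work arrives at mean rate at most $m\rho'$ in jumps of size at most $1$. By Chernoff's bound, the time to reach level $m$ has an exponential tail beyond $Cw$. From a workload of at most $m$, the queue empties before the next arrival with probability at least $e^{-\lambda m}$. Otherwise that arrival comes within time $m$ and leaves a workload of at most $m+1$. So the number of attempts has a geometric tail. This bounds the moments of the time, and hence those of the number of Poisson arrivals.

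(b) Let $T^*$ be the infimum. The renewal-reward theorem gives $\OPT(F)\leq T^*$. Conversely, any policy can be replaced by a greedy one that closes every job no later: simulate the original policy, and give the spare capacity to the unfinished jobs. Under a greedy policy, each busy period is, given the past, a busy period of some simple policy. So $Z-T^*M$ has a non-negative conditional mean, and it has a bounded second moment by (a). The strong law for martingales gives $T\geq T^*$ almost surely.

(c) Let $\epsilon:=\TV(F,F')$. Run one simple policy under both distributions with the same arrivals, and couple the sizes so that they differ independently with probability $\epsilon$. The two first busy periods coincide unless they contain a job whose sizes differ. Whether job $i$ arrives in the first busy period, with no difference before it, is independent of whether its own sizes differ. If it is the first differing job and arrives at time $A_i$ after the start, then by (a) the conditional mean of $Z+Z'+M+M'$ is at most $C(1+A_i+i)^2$. Summing over $i$ gives
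\[
\E|Z-Z'|+\E|M-M'|\leq C\epsilon\,\E\big(M(1+L+M)^2\big)\leq C\epsilon .
\]
Since $M,M'\geq1$, the claim follows from (a) and (b).
\end{proof}

The \emph{committed policy} uses $2n$ samples and $\delta=1/n$. If the shifted empirical model $G$ has load less than $1$, let $\pi$ be a simple policy with $J(\pi,G)\leq\OPT(G)+1/n$. Otherwise let $\pi$ be any simple policy. Run $\pi$ through the emulator. After a failure, stop padding and serve the jobs in order of arrival. Whenever all the jobs present have been closed, reset the counters and start again.

\begin{theorem}\label{th:mgm}
Consider a preemptive M/G/$m$ queue with an arbitrary size distribution $F$ on $(0,1]$ and load $\rho<1$. There are $C$ and $n_0$, depending only on $(m,\lambda,\rho)$, such that the following holds for $n\geq n_0$. With probability at least $1-1/n$ over the first half of the samples, the committed policy satisfies
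\[
\E(T\mid\text{first half})\leq\OPT(F)+C\sqrt{\frac{\log n}{n}} .
\]
\end{theorem}

\begin{proof}
Fix a first half in $\cE_1$; all expectations below are conditional on it. By \eqref{eq:psi}, the means of $G$ and $F^{6\eta}$ exceed that of $F$ by at most $6\eta$. For $n\geq n_0$ their loads are thus at most $\rho':=(1+\rho)/2$. Write $T^*:=\OPT(F)$. Lemmas~\ref{lem:mono}, \ref{lem:dist} and \ref{lem:mgm}(c) give
\begin{equation}\label{eq:plan}
J(\pi,G)\leq\OPT(F^{6\eta})+1/n\leq T^*+C\eta .
\end{equation}

Let $(Z,M)$ refer to the first cycle of the committed policy, and $(Z^\circ,M^\circ,L^\circ)$ to the first busy period of $S^\circ$. They coincide unless a failure occurs in this cycle. Call this event $B$, so that $\pr(B)\leq1/n$. At the time of a failure, the elapsed time is at most $L^\circ$ and at most $M^\circ$ jobs have arrived. By Lemma~\ref{lem:mgm}(a) and the Cauchy--Schwarz inequality,
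\[
\E\big((Z+M+T^*M^\circ)\one_B\big)\leq C\,\E\big((1+L^\circ+M^\circ)^2\one_B\big)\leq C/\sqrt n .
\]
Using exactness and then \eqref{eq:plan}, we get
\begin{equation}\label{eq:cycle}
\E(Z-T^*M)\leq\E(M^\circ)\big(J(\pi,G)-T^*\big)+C/\sqrt n\leq C\eta .
\end{equation}

Given the calibration samples $Y$ and their labels, the cycles are independent and identically distributed. So $T=\E(Z\mid Y)/\E(M\mid Y)$ almost surely. For fixed $Y$ this is the cost of a policy for $F$, hence it is at least $T^*$. Since $M\geq1$,
\[
0\leq T-T^*=\frac{\E(Z-T^*M\mid Y)}{\E(M\mid Y)}\leq\E(Z-T^*M\mid Y).
\]
We average over $Y$ and apply \eqref{eq:cycle}.
\end{proof}

\section{Comparison with other approaches}\label{sec:compa}

\subsection{Fixed rounding and smaller shifts}

A natural alternative is to pad each job by a fixed rule, for example up to the grid of \cite{GGO}. Such a rule cannot be exact, even if it is randomized and depends on the samples.

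\begin{proposition}\label{prop:fixed}
Let $b=1$, and let $F_p$ put mass $p$ on $1/2$ and mass $1-p$ on $1$. Suppose that finitely many samples are used to choose a model $G$ and a distribution $A$ on $[1/2,1]$, and that every job of size $1/2$ is padded to an independent draw from $A$. Then, for all but countably many $p\in(0,1)$, almost surely one of the following holds: all jobs are padded to size $1$, or the law of the infinite sequence of padded sizes is singular with respect to that of independent draws from $G$.
\end{proposition}

\begin{proof}
The padded sizes are independent with law $pA+(1-p)\delta_1$. If $A\neq\delta_1$, this law equals $G$ for at most one $p$. So the events $\{A\neq\delta_1,\ pA+(1-p)\delta_1=G\}$ are disjoint, and only countably many of them have positive probability under $F_{1/2}$. The laws of the samples under the different $F_p$ have the same null sets. Finally, infinite products of two distinct distributions are mutually singular.
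\end{proof}

The shift of Theorem~\ref{th:main} cannot be reduced by more than a constant factor when $\delta\leq1/(8dn)$. Indeed, a shift of this order is already needed to write down a model that dominates the truth.

\begin{proposition}\label{prop:shift}
Let $b=1$ and $0<\theta\leq\pi/8$. Suppose that a procedure computes, from $2n$ samples of any $F$, a distribution $G$ with $\pr(F\preceq G\preceq F^\theta)\geq1-\delta$. Then $\theta^2\geq\log(1/(4\delta))/(16n)$.
\end{proposition}

\begin{proof}
Take two distributions on $\{1/2,1\}$ that give to $1$ the masses $\sin^2(\pi/4)$ and $\sin^2(\pi/4+2\theta)$. Their affinity is $\cos2\theta$. Comparing $\bar G(1/2)$ with $\sin^2(\pi/4+\theta)$ distinguishes them with error probabilities that sum to at most $2\delta$. For any test, this sum is at least $1-\TV\geq\Aff^2/2$, computed for the laws of the $2n$ samples. Hence $4\delta\geq(\cos2\theta)^{4n}\geq e^{-16n\theta^2}$.
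\end{proof}

\subsection{Parametric learning}

Finally, no method improves on the worst-case rate of Theorem~\ref{th:finite} by more than its logarithm, even if it is told that the sizes are exponential.

\begin{theorem}\label{th:lower}
Let $d$ be even and let $k$ be a multiple of $d$. There is a single-server system that satisfies Assumption~\ref{ass:1}, with $k$ jobs, $d$ classes and a cost in $\{0,1\}$, for which the following holds. For every $N\geq1$ and every method that uses $N$ past instances, there are exponential distributions $F$ such that
\[
\E(\cost)\geq\OPT(F)+\frac1{120}\min\big(1,\sqrt{d/N}\big).
\]
\end{theorem}

\begin{proof}
There are $d/2$ orders. Each order can be filled in two ways, and each way consists of $k/d$ jobs with a class of their own. Before any service, the scheduler commits to one way for each order, and so selects $K:=k/2$ jobs. The cost is $0$ if they are all closed by date $K$, and $1$ otherwise.

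Each class has $n:=Nk/d$ samples. Let $\gamma:=\min(K^{-1/2},(2n)^{-1/2})$. Independently for each order, a fair coin gives mean $1$ to one of its classes and mean $1+\gamma$ to the other. The relative entropy between the two possible laws of the samples of an order is $n\gamma^2/(1+\gamma)\leq1/2$. By Pinsker's inequality, any method chooses the slower way with probability at least $1/4$. So the number $w$ of slow jobs selected satisfies $\E(w)\geq K/4$.

Given $w$, the selected work is distributed as $\Gamma(1+\gamma W)$. Here $\Gamma$ is a sum of $K$ standard exponential variables, and $W$ is the share of $w$ of them in this sum. This share is independent of $\Gamma$ and has mean $w/K$. An informed scheduler achieves $\pr(\Gamma>K)$, so the excess cost given $w$ is at least
\[
\pr\big(K/(1+\gamma W)<\Gamma\leq K\big).
\]
This interval has length at least $K\gamma W/2$. The density $g$ of $\Gamma$ satisfies $g(K)=K^Ke^{-K}/K!\geq1/(e\sqrt K)$. For $1/(1+\gamma)\leq t\leq1$,
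\[
\frac{g(tK)}{g(K)}\geq e^{K(\log t+1-t)}\geq e^{-K(1-t)^2/t}\geq e^{-K\gamma^2}\geq e^{-1}.
\]
Thus the excess cost given $w$ is at least $\gamma w/(2e^2\sqrt K)$. Its average is at least $\gamma\sqrt K/(8e^2)$, and $\gamma\sqrt K\geq\frac12\min(1,\sqrt{d/N})$. Since $16e^2<120$, some outcome of the coins gives the stated bound.
\end{proof}

\end{document}
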